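# BINARY FUNCTIONAL SEARCH ON GRAPHS OF OPTIMAL DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph indices built from Euclidean geometry alone are used to rank items by learned matching functions. The existing guarantee for this method assumes that the data meet every ball of radius $r$ in the domain, and that balls of radius $R=r$ roll inside the superlevel sets of the score. It searches the Delaunay graph, whose degree can be exponential in the dimension $d$. We determine, up to absolute constants, what remains of the guarantee at every out-degree $D$. For each $D\ge d+1$, one graph of out-degree at most $D$ makes greedy search succeed for all matching functions, provided that
$$R\ \ge\ C\,r\sqrt{1+d/\ln(D/d)}.$$
In the worst case this condition is necessary up to the constant, and out-degree $d$ fails for every $R$. For concave scores with well-rounded superlevel sets, one more random edge per vertex makes the number of steps linear in $d$ and polylogarithmic in the resolution and accuracy, with high probability for each fixed query. Our proof shows that the graphs exist, but does not construct them in polynomial time.

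## 1 INTRODUCTION

Search and recommendation systems often score an item $x$ against a query $q$ by a learned function $f(x,q)$. Such a function is expensive to evaluate and is rarely a metric. The paper *Fast Binary Functional Search on Graph* (FBFS below; see also Tan et al., 2020) calls the task of maximizing it over a data set Optimal Binary Functional Search (OBFS). Its solution, Search on L2 Graph (SL2G), builds a graph from $\ell_2$ distances and walks on it greedily according to $f$.

The main theorem of FBFS, its Theorem 2, justifies this method for concave scores. Suppose that the data meet every ball of radius $r$ in the domain, and that balls of radius $r$ roll inside the superlevel sets up to a level $a^*$. Then greedy search on the $\ell_2$ Delaunay graph reaches $a^*$. The theorem bounds neither the cost of a step nor the number of steps. Practical indices cap the degree, and Section 3.4 of FBFS points out that the guarantee is then lost.

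In this paper we find the price of capping the degree. Let $R$ be the radius of the rolling balls. The ratio $R/r$ needed at out-degree $D$ has order
$$\lambda(d,D)=\sqrt{1+\frac{d}{\ln(D/d)}},\qquad D\ge d+1. \tag{1}$$

Table 1: Optimal ratio $R/r$, up to absolute constants.

| Out-degree | $\le d$ | $d+1$ | $d+j$, $1\le j\le d$ | $2d$ | $d^2$ $(d\ge2)$ | $\ge d\,2^d$ |
|---|---|---|---|---|---|---|
| Ratio | none suffices | $d$ | $d/\sqrt j$ | $\sqrt d$ | $\sqrt{d/\ln d}$ | $1$ |

Our contributions are the following.

- **A guarantee at every feasible degree.** Under the density assumption of FBFS, its conclusion holds on a graph of out-degree at most $D$ whenever $R\ge C\lambda(d,D)r$. The graph does not depend on $f$, and concavity is not needed (Theorem 2).
- **A bound on the number of steps.** For concave scores with well-rounded superlevel sets, one extra random edge per vertex gives linear convergence for each fixed query (Theorem 3).
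- **Lower bounds.** No graph improves on (1) by more than a constant factor in the worst case, even for concave scores. At out-degree $d+1$ the number of steps can be forced to grow linearly with the size of the domain, so the extra edge is needed (Theorem 4).

## 2 BACKGROUND OF SPARSE SEARCH GRAPHS

Most theory for graph search concerns nearest neighbors under the distance used to build the index. Indyk & Xu (2023), Har-Peled et al. (2025) and Giliberti et al. (2026) give worst-case guarantees with graph sizes exponential in the dimension. Bhamidi et al. (2026) analyze hierarchical graphs on the torus under a coverage condition. Conroy et al. (2026) reach out-degree two, with a different search rule and with queries that belong to the data set. In OBFS, one graph must serve scores that are unknown when it is built.

A natural way to lower the degree is to prune the Delaunay graph. This means keeping a few facets of each Voronoi cell while the cell stays small, which is the quantitative Helly–Steinitz problem of Bárány et al. (1982). With $2d$ facets, a loss of $O(d^2)$ follows from Almendra-Hernández et al. (2023) or Ivanov & Naszódi (2022). Brazitikos (2017) obtains $O(d^{3/2})$ with $O(d)$ facets, and Dillon & Soberón (2021) obtain $O(\sqrt d)$ with larger subfamilies. Recent related work on sparsification includes Reis & Rothvoss (2026) and Friedland (2026). Whatever its loss, pruning cannot go below degree $2d$ (Example 2). Our graphs may use edges outside the Delaunay graph.

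The number $d+1$ is familiar from direct search, where one probes a positive spanning set (Davis, 1954; Kolda et al., 2003). There the probes can be placed freely, whereas ours must be data points. Rounding a regular simplex to the nearest data points, with a worst-case estimate of the errors, gives the ratio $O(d^2)$. The main work of this paper is a rounding that loses only a constant factor in the range $d+1\le D\le2d$. It combines a fixed-point argument with theorems of Marcus et al. (2015) and Kashin (1977).

The other ingredients adapt known ideas. For large $D/d$ we use standard sampling. The lower bound builds on the classical estimate for intersections of slabs (Carl & Pajor, 1988; Gluskin, 1989). Random links at all length scales are due to Kleinberg (2000), and our analysis of them is close to the random search of Golovin et al. (2020).

## 3 BINARY FUNCTIONAL SEARCH WITH BOUNDED DEGREE

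### 3.1 DEFINITIONS AND NOTATIONS

Let $E\subset\mathbb R^d$ be compact, let $S\subset E$ be finite, and write $f_q(x)=f(x,q)$. The open ball with center $z$ and radius $\rho$ is $B(z,\rho)$. We write $a_+=\max(a,0)$, and $\preceq$ is the positive semidefinite order. The letters $c,C$ denote positive absolute constants that may change from line to line.

Graphs on $S$ are directed. *Greedy search* moves to an out-neighbor of largest score if that score exceeds the current one, and stops otherwise.

**Definition 1.** *An **ascent ball** at $x$ is an open ball $B\subset\{y\in E:f_q(y)>f_q(x)\}$ with $x\in\partial B$.*

Shrinking an ascent ball toward $x$ gives another ascent ball. We use two assumptions.

- **(a$_R$)** Every $x\in S$ with $f_q(x)\le a^*$ has an ascent ball of radius $R$.
- **(b$_r$)** Every open ball of radius $r$ contained in $E$ meets $S$.

Assumption (b$_r$) is that of FBFS. Assumption (a$_R$) is weaker than its *original form* there. That form has $a^*<\max_E f_q$, asks for a ball at every point of $E$ with score at most $a^*$, and requires the ball to touch the level set only at that point.

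**Definition 2.** *A set $X\subset\mathbb R^d$ is **$r$-dense** if it meets every open ball of radius $r$. The **cell** of a finite set $N\subset\mathbb R^d$ is*
$$V(N)=\{z:\langle y,z\rangle\le\|y\|^2/2\ \text{ for all }y\in N\}.$$

This is the Voronoi cell of the origin in $N\cup\{0\}$. Thus $z\notin V(N)$ exactly when $B(z,\|z\|)$ contains a point of $N$.

We use the following two published results.

**Fact 1** (Marcus et al., 2015, Theorem 1.4). *Let $\eta_1,\dots,\eta_m$ be independent, finitely supported random vectors with $\sum_k\mathbb E\,\eta_k\eta_k^\top=I$ and $\mathbb E\|\eta_k\|^2\le\epsilon$ for all $k$. Then $\sum_k\eta_k\eta_k^\top\preceq(1+\sqrt\epsilon)^2I$ with positive probability.*

**Fact 2** (Kashin, 1977). *There is an absolute constant $c_K\in(0,1]$ such that every $\mathbb R^d$ has orthonormal bases $(e_i)$ and $(o_i)$ with*
$$\sum_{i=1}^d\big(|\langle e_i,u\rangle|+|\langle o_i,u\rangle|\big)\ge c_K\sqrt d\,\|u\|\quad\text{for all }u\in\mathbb R^d.$$

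### 3.2 ROUNDING TO A DENSE SET

Throughout this subsection $X$ is 1-dense. The first lemma lets us round a point to $X$ without bias.

**Lemma 1.** *For every bounded $W\subset\mathbb R^d$ there is a finite $X_0\subset X$ such that each $w\in W$ lies in the convex hull of $X_0\cap B(w,2)$.*

*Proof.* By compactness, choose a finite $X_0\subset X$ whose open unit balls cover all points within distance 1 of $W$. If the claim fails at $w$, some unit vector $u$ has $\langle y-w,u\rangle\le0$ for all $y\in X_0\cap B(w,2)$. But $B(w+u,1)$ contains a point $y\in X_0$. This point lies in $B(w,2)$ and has $\langle y-w,u\rangle>0$. □

When $m$ points are rounded, the errors may all lie on one line and form a matrix of norm about $\sqrt m$. We would like to stretch the targets along that line until they dominate the errors. Stretching changes the errors, however, so we need a fixed point.

**Lemma 2.** *For any $v_1,\dots,v_m\in\mathbb R^d$ there are a symmetric matrix $A\succeq I$ with $\operatorname{tr}A^2\le d+4m$ and vectors $\eta_1,\dots,\eta_m$ such that*
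$$A(v_k+\eta_k)\in X\ \text{ for all }k,\qquad\sum_k\eta_k\eta_k^\top\preceq9I.$$

*Proof.* Let $\mathcal K=\{\Gamma\succeq0:\operatorname{tr}\Gamma\le4m\}$ and $A_\Gamma=(I+\Gamma)^{1/2}$. Take $X_0$ from Lemma 1 for the bounded set of all $A_\Gamma v_k$ with $\Gamma\in\mathcal K$. For such a point $w$, let $\Pi(w)$ be the set of probability distributions on $X_0$ with $\mathbb Ey=w$ and $\mathbb E\|y-w\|^2\le4$. This set is convex, and it is nonempty by Lemma 1. Define
$$\Phi(\Gamma)=\Big\{\sum_k\mathbb E_{y\sim p_k}(y-A_\Gamma v_k)(y-A_\Gamma v_k)^\top:\ p_k\in\Pi(A_\Gamma v_k)\Big\}.$$
Each $\Phi(\Gamma)$ is a nonempty convex subset of the compact convex set $\mathcal K$. The graph of $\Phi$ is closed, because $A_\Gamma$ is continuous, the conditions defining $\Pi$ are closed, and the distributions on $X_0$ form a compact set. Kakutani's fixed-point theorem gives $\Gamma\in\Phi(\Gamma)$.

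Put $A=A_\Gamma$. Draw $y_k$ independently from the corresponding distributions $p_k$, and set $\eta_k=A^{-1}y_k-v_k$. Since $A\succeq I$, we have $\mathbb E\|\eta_k\|^2\le4$. Moreover,
$$\sum_k\mathbb E\,\eta_k\eta_k^\top=A^{-1}\Gamma A^{-1}=I-A^{-2}.$$
Append the columns of $A^{-1}$ as deterministic vectors, each of norm at most 1. Fact 1 with $\epsilon=4$ now gives the required outcome. □

The next lemma controls a quadratic form of low rank with proportionally few points.

**Lemma 3.** *Let $k\ge1$ and let $Q\succeq0$ have rank at most $k$. There is $N\subset X$ with $|N|\le4k$ such that*
$$\|Q^{1/2}z\|\le\frac{2\operatorname{tr}Q}{\sqrt k}+8\sqrt k+2\|z\|\quad\text{for all }z\in V(N).$$

*Proof.* We use induction on $k$. Write $Q=\sum_{s=1}^kw_sw_s^\top$ with $\|w_s\|^2=\operatorname{tr}Q/k$ for every $s$. This is possible because a $k\times k$ Gram matrix is orthogonally similar to one with constant diagonal.

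Put into $N$ points $y_s^\pm=\pm2w_s+\zeta_s^\pm\in X$ with $\|\zeta_s^\pm\|<1$. For $z\in V(N)$,
$$2|\langle w_s,z\rangle|\le4\|w_s\|^2+1+\max_\pm|\langle\zeta_s^\pm,z\rangle|.$$
Let $Z=\sum_{s,\pm}\zeta_s^\pm(\zeta_s^\pm)^\top$, so that $\operatorname{tr}Z\le2k$. Taking the $\ell_2$ norm over $s$ gives
$$2\|Q^{1/2}z\|\le4\operatorname{tr}Q/\sqrt k+\sqrt k+\|Z^{1/2}z\|. \tag{2}$$

Let $k'=\lfloor k/2\rfloor$, and let $Q'$ be the part of $Z$ belonging to its $k'$ largest eigenvalues. The other eigenvalues are at most $2k/(k'+1)\le4$. Hence $\|Z^{1/2}z\|\le\|Q'^{1/2}z\|+2\|z\|$.

If $k=1$ then $Q'=0$. Otherwise $k'\ge k/3$, and by induction at most $4k'\le2k$ further points ensure that $\|Q'^{1/2}z\|\le7\sqrt k+8\sqrt k+2\|z\|$. In both cases $\|Z^{1/2}z\|\le15\sqrt k+4\|z\|$, and (2) finishes the proof. □

### 3.3 SMALL CELLS FROM FEW POINTS

**Theorem 1.** *There is an absolute constant $C_1$ such that, for every $D\ge d+1$, every 1-dense set $X\subset\mathbb R^d$ has a subset $N$ with $|N|\le D$ and $\|z\|\le C_1\lambda(d,D)$ for all $z\in V(N)$.*

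*Proof.* The case $D>288^4d$ is handled by sampling in Appendix A. Here we assume $D\le288^4d$. Put $j=1$ if $D<d+8$, and otherwise put
$$j=\min\big\{\lfloor(D-d)/8\rfloor,\ \lceil c_K^2d/16\rceil\big\}.$$
Then $j\le d$ and $j\ge c\min(D-d,d)\ge c\,d\ln(D/d)$. It therefore suffices to prove $\|z\|\le Cd/\sqrt j$.

*Step 1: four candidates for each basis vector.* Let $\gamma=6/c_K$ and $t=\gamma+6$. With the bases of Fact 2, apply Lemma 2 to the $4d$ vectors
$$v_i^{ab}=a\,t\,e_i+b\,\gamma\,o_i,\qquad 1\le i\le d,\quad a,b\in\{\pm1\}.$$
We obtain $A\succeq I$ with $\operatorname{tr}A^2\le17d$, and points $y_i^{ab}=A(v_i^{ab}+\eta_i^{ab})\in X$. The matrix with columns $v_i^{ab}+\eta_i^{ab}$ has operator norm at most $2\sqrt{t^2+\gamma^2}+3$. So the numbers $m_i=\max_{a,b}\|y_i^{ab}\|^2$ satisfy
$$\sum_im_i\le Kd,\qquad K=17\big(2\sqrt{t^2+\gamma^2}+3\big)^2. \tag{3}$$

For $z\in\mathbb R^d$ and $u=Az$,
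$$\langle y_i^{ab},z\rangle=a\,t\langle e_i,u\rangle+b\,\gamma\langle o_i,u\rangle+\langle\eta_i^{ab},u\rangle. \tag{4}$$
Consequently, however one candidate $y_i$ is chosen for each $i$,
$$\Big(\sum_{i=1}^d\langle y_i,z\rangle^2\Big)^{1/2}\ge(t-\gamma-3)\|u\|\ge3\|z\|. \tag{5}$$

*Step 2: balancing the choice.* Let $J$ consist of the $j-1$ indices with the largest $m_i$. Then $m_i\le Kd/j$ for $i\notin J$. Choose the signs in (4) so that its first two terms are nonnegative. Fact 2 and the Cauchy–Schwarz inequality give, for every $z$,
$$\sum_{i\notin J}\max_{a,b}\langle y_i^{ab},z\rangle\ge\gamma\big(c_K\sqrt d-2\sqrt{j-1}\big)\|u\|-3\sqrt d\,\|u\|\ge0,$$
since $j-1\le c_K^2d/16$. The left side is the support function of the Minkowski sum $\sum_{i\notin J}\operatorname{conv}\{y_i^{ab}:a,b=\pm1\}$, so this sum contains the origin. We can therefore choose the $y_i$, $i\notin J$, independently at random among their candidates so that
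$$\sum_{i\notin J}\mathbb Ey_i=0.$$
For $i\in J$, fix any candidate $y_i$.

*Step 3: forming groups.* Assign each $i\notin J$ to one of $j$ groups, uniformly and independently of everything else. Define
$$h_G=\sum_{i\in G}y_i,\qquad \beta_G=\sum_{i\in G}m_i,\qquad Q=\sum_{i\in J}y_iy_i^\top+\sum_Gh_Gh_G^\top,$$
where $G$ ranges over the groups. Each $h_G$ is a sum of independent vectors and has mean zero. Hence $\mathbb E\|h_G\|^2\le\sum_{i\notin J}m_i/j$, and $\mathbb E\operatorname{tr}Q\le Kd$ by (3). Also,
$$\mathbb E\sum_G\beta_G^2\le\frac{(Kd)^2}{j}+\sum_{i\notin J}m_i^2\le\frac{2K^2d^2}{j}.$$
By Markov's inequality we may fix an outcome with
$$\operatorname{tr}Q\le3Kd,\qquad\sum_G\beta_G^2\le6K^2d^2/j. \tag{6}$$

Put the points $y_i$, $i\notin J$, into $N$. For $z\in V(N)$ they satisfy $\langle y_i,z\rangle\le m_i/2$. The identity $|a|=2a_+-a$ then gives
$$\sum_{i\in G}|\langle y_i,z\rangle|\le \beta_G-\langle h_G,z\rangle. \tag{7}$$

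*Step 4: closing the cell.* Suppose first that $j=1$. Then $J$ is empty and there is a single group, whose sum $h$ has $\|h\|^2\le3Kd$. Add to $N$ one point of $X\cap B(-h,1)$, so that $|N|\le d+1$. Its constraint gives $-\langle h,z\rangle\le\|h\|^2+1+\|z\|$. By (5) and (7),
$$3\|z\|\le4Kd+1+\|z\|,$$
and so $\|z\|\le Cd$.

Suppose now that $j\ge2$. Add to $N$ the points given by Lemma 3 for $Q$ and $k=2j$. Then $|N|\le d+8j\le D$. By (5), (7), the triangle inequality and (6),
$$3\|z\|\le\Big(\sum_G\beta_G^2\Big)^{1/2}+\|Q^{1/2}z\|\le\frac{\sqrt6\,Kd}{\sqrt j}+\frac{6Kd}{\sqrt{2j}}+8\sqrt{2j}+2\|z\|.$$
Since $j\le d$, this yields $\|z\|\le Cd/\sqrt j$. □

### 3.4 OBFS ON THE SPARSE GRAPH

Our main theorem follows by applying Theorem 1 at every data point. Put $C_0=4C_1$.

**Theorem 2.** *Assume (b$_r$) and let $D\ge d+1$. There is a graph $G_D$ on $S$ of out-degree at most $D$, depending only on $S,E,r,D$, with the following property. If $f_q:E\to\mathbb R$ and $a^*$ satisfy (a$_R$) with*
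$$R\ge C_0\,\lambda(d,D)\,r,$$
*then greedy search on $G_D$ from any vertex ends at a score larger than $a^*$.*

*Proof.* The set $\tilde X=S\cup(\mathbb R^d\setminus E)$ is $r$-dense by (b$_r$). Fix $x\in S$. Every open ball of radius $3r$ contains an open ball of radius $r$ disjoint from $B(x,r)$, so $\tilde X\setminus B(x,r)$ is $3r$-dense. By Theorem 1, translated and scaled, it has a subset $N_x$ of at most $D$ points such that $\|z\|\le3C_1\lambda(d,D)r$ on $V(N_x-x)$. Let the out-neighbors of $x$ be $N_x\cap S$.

Consider a ball $B(x+z,\|z\|)\subset E$ with $\|z\|\ge C_0\lambda(d,D)r$. Since $z\notin V(N_x-x)$, the ball contains a point of $N_x$. That point is in $E$, and hence in $S$. We have shown:

> (∗) Every open ball in $E$ of radius at least $C_0\lambda(d,D)r$ with $x$ on its boundary contains an out-neighbor $y$ of $x$, and $\|y-x\|\ge r$.

By (a$_R$), the search cannot stop at a score of at most $a^*$. It does stop, because the score increases strictly and $S$ is finite. □

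The theorem also holds if the edges are made undirected, which leaves at most $D|S|$ edges. It applies to non-concave scores, as the following example shows.

**Example 1.** Let $E$ be convex and let $\nabla f_q$ be $L$-Lipschitz, with $L>0$. Put $R=C_0\lambda(d,D)r$. If $B(x,2R)\subset E$ and $\|\nabla f_q(x)\|\ge LR$, then the ball of radius $R$ through $x$ in the gradient direction is an ascent ball. This follows from
$$f_q(y)\ge f_q(x)+\langle\nabla f_q(x),y-x\rangle-L\|y-x\|^2/2.$$
By (∗), the search can stop at a point with $B(x,2R)\subset E$ only if $\|\nabla f_q(x)\|<LR$.

### 3.5 ONE MORE EDGE FOR FAST SEARCH

Let $\Lambda=\lceil\log_2(2+\operatorname{diam}(E)/r)\rceil$, and let $\Delta(x)$ be the diameter of $\{y\in E:f_q(y)\ge f_q(x)\}$.

**Theorem 3.** *Assume (b$_r$), let $E$ be convex, and let $D\ge d+1$. One can add at most one random out-edge at each vertex of $G_D$, without reference to $f$, so that the following holds. Fix a continuous concave $f_q$ with maximum $f^*>a^*$ on $E$. Suppose that every $x\in S$ with $f_q(x)\le a^*$ has an ascent ball of radius at least*
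$$\max\{2C_0\lambda(d,D)r,\ \Delta(x)/\kappa\}.$$
*Fix $p\in(0,1)$ and a start $x_0\in S$ with $f_q(x_0)\le a^*$. With probability at least $1-p$, greedy search exceeds $a^*$ within*
$$\Big\lceil C\kappa\,d\,\Lambda\,\ln\frac{f^*-f_q(x_0)}{p\,(f^*-a^*)}\Big\rceil$$
*steps. Each step evaluates $f$ at most $D+1$ times.*

The proof is in Appendix B. Only the running time is random, since the conclusion of Theorem 2 holds for every outcome.

The parameter $\kappa$ measures how round the superlevel sets are. For example, let $f_q$ be $\mu$-strongly concave on $\mathbb R^d$ with $L$-Lipschitz gradient, and suppose that its superlevel sets through the data points lie in $E$. Then $x$ has an ascent ball of radius $\|\nabla f_q(x)\|/L$, while $\Delta(x)\le2\|\nabla f_q(x)\|/\mu$. So one can take $\kappa=2L/\mu$.

## 4 LOWER BOUNDS

The lower bounds hold under the original hypotheses of FBFS. Call a graph *$R$-correct* if greedy search from every vertex reaches $a^*$ whenever $f_q$ is continuous and concave and satisfies (a$_R$) in its original form.

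**Theorem 4.** *Let $r,R>0$, and let $E$ be the closed ball of radius $H\ge20\max(R,r)$ about the origin. Let $S\ni0$ be a maximal subset of $E$ with pairwise distances at least $r$, so that (b$_r$) holds. Suppose that an $R$-correct graph on $S$ has out-degree at most $D$. Then:*

1. *$D\ge d+1$ and $R\ge c\,\lambda(d,D)\,r$.*
2. *If $D=d+1$, then for $f_q(y)=-\|y\|$ and $a^*=-2R$, greedy search from some vertex needs at least $H/(14R)$ steps to reach $a^*$.*

The proof is in Appendix C. Part 1 shows that the radius in Theorem 2 is optimal up to a constant. It also shows that keeping $R=r$, as in FBFS, forces degree exponential in $d$.

The score in Part 2 has $\kappa=2$. For $R=C_0\lambda(d,d+1)r$, Theorem 3 handles it in $O(d\log^2(H/r))$ steps, with probability at least $0.99$, at out-degree $d+2$. Thus $d+1$ is the least degree for correctness, and $d+2$ is the least degree for a polylogarithmic number of steps.

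**Example 2.** Pruning the Delaunay graph cannot give Theorem 2 for $D<2d$. Add to the set $S$ above the points $\pm\delta e_i$, where $0<\delta<r/\sqrt d$. The Voronoi cell of the origin becomes a cube inside $B(0,r/2)$, and the $2d$ new points are its only Delaunay neighbors. Omitting any one of them makes the cell unbounded. By the first claim of Appendix C, the resulting graph is not $R$-correct, however large $R/r$ is.

## 5 CONCLUSION

We extended the guarantee for SL2G to graphs of every out-degree $D\ge d+1$. The required ratio of rolling radius to density radius is $\Theta\big(\sqrt{1+d/\ln(D/d)}\big)$ in the worst case. One more edge per vertex gives linear convergence on well-rounded concave scores. The constants are not optimized, and we make no empirical claims. Lemma 2 rests on two existence theorems, and an efficient construction with the same guarantee remains open.

## A PROOF FOR THEOREM 1 AT LARGE DEGREE

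**Lemma 4.** *If $X$ is 1-dense, there is a finitely supported random point $y\in X$ with $\|y\|\le3$ such that, for every unit vector $u$ and every $1\le s\le\sqrt d$,*
$$\mathbb E\Big(\langle y,u\rangle-\frac{s}{4\sqrt d}\Big)_+\ge\frac{e^{-s^2/2}}{48\sqrt d}.$$

*Proof.* By Lemma 1, the unit sphere lies in the convex hull of finitely many points of $X\cap B(0,3)$. Triangulate this hull using these points. Let $\theta=g/\|g\|$ for a standard Gaussian vector $g$, and draw $y$ according to the barycentric coordinates of $\theta$. Then $\mathbb E[y\mid\theta]=\theta$. By Jensen's inequality and rotation invariance, it suffices to prove the bound with $\theta_1$ in place of $\langle y,u\rangle$.

The events $g_1\ge s$ and $\sum_{i\ge2}g_i^2\le2d$ are independent, and the second has probability at least $1/2$. When both occur,
$$\theta_1\ge s/\sqrt{s^2+2d}\ge s/(2\sqrt d).$$
So the expectation is at least $s\,\mathbb P(g_1\ge s)/(8\sqrt d)$. For $s\ge1$, the standard tail bound gives
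$$s\,\mathbb P(g_1\ge s)\ge\frac{s^2}{1+s^2}\cdot\frac{e^{-s^2/2}}{\sqrt{2\pi}}\ge \frac{e^{-s^2/2}}{6}.\qquad\square$$

Now let $D>288^4d$. Put $s^2=\min\{d,\frac12\ln(D/d)\}$, $\tau=s/(4\sqrt d)$ and $\varphi(a)=(a-\tau)_+$. Let $N$ consist of independent copies $y_1,\dots,y_D$ of $y$, and let $\epsilon_i$ be independent random signs. The function $\varphi$ is 1-Lipschitz. Symmetrization and contraction (Shalev-Shwartz & Ben-David, 2014, Lemmas 26.2 and 26.9) give
$$\mathbb E\sup_{\|u\|=1}\Big[\mathbb E\varphi(\langle y,u\rangle)-\frac1D\sum_i\varphi(\langle y_i,u\rangle)\Big]\le\frac2D\,\mathbb E\Big\|\sum_i\epsilon_iy_i\Big\|\le\frac6{\sqrt D}.$$
By Lemma 4,
$$\mathbb E\varphi(\langle y,u\rangle)\ge\frac{(D/d)^{-1/4}}{48\sqrt d}>\frac6{\sqrt D}.$$
Hence there is an outcome in which every unit vector $u$ has $\langle y_i,u\rangle>\tau$ for some $i$. For $z\in V(N)$ this gives $\tau\|z\|\le9/2$. Thus $\|z\|\le18\sqrt d/s\le C\lambda(d,D)$. □

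## B PROOF FOR THEOREM 3

*The extra edge.* Independently for each $x\in S$, choose $\ell$ uniformly from $\{r,2r,\dots,2^{\Lambda-1}r\}$. With $\tilde X=S\cup(\mathbb R^d\setminus E)$, the set $(\tilde X-x)/\ell$ is 1-dense. Draw a point $y'$ from it by Lemma 4. Add the edge from $x$ to $x+\ell y'$ if this point belongs to $S\setminus\{x\}$.

*Depth of a neighbor.* Let $f_q(x)\le a^*$, and let $B(x+\rho u,\rho)$, with $\|u\|=1$, be the assumed ascent ball. Define the depth of a point $y$ as $\delta(y)=(\rho-\|y-x-\rho u\|)_+$. Since $\rho-a\ge(\rho^2-a^2)/(2\rho)$ for every real $a$,
$$\delta(y)\ge\Big(\langle y-x,u\rangle-\frac{\|y-x\|^2}{2\rho}\Big)_+. \tag{8}$$

Suppose that $\rho<18\sqrt d\,r$. Apply (∗) to the ball $B(x+\rho u/2,\rho/2)$. It gives an out-neighbor $y$ with $r^2\le\|y-x\|^2<\rho\langle y-x,u\rangle$. By (8),
$$\delta(y)\ge r^2/(2\rho)\ge\rho/(648d).$$

Suppose instead that $\rho\ge18\sqrt d\,r$. With probability $1/\Lambda$ we have $\rho/(36\sqrt d)<\ell\le\rho/(18\sqrt d)$. Conditionally on this event, (8) and Lemma 4 with $s=1$ give
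$$\mathbb E\,\delta(x+\ell y')\ge\ell\;\mathbb E\Big(\langle y',u\rangle-\frac1{4\sqrt d}\Big)_+\ge\frac{\ell}{80\sqrt d}\ge\frac{\rho}{2880\,d}.$$
A point of $\tilde X$ with positive depth lies in $S\setminus\{x\}$, so the edge is present whenever it contributes.

In both cases, the largest depth of an out-neighbor has expectation at least $\rho/(2880\,d\Lambda)$.

*From depth to score.* Write $\Delta=\Delta(x)$, and let $x^*$ maximize $f_q$ on $E$. Let $y$ have depth $\delta>0$, and note that $\delta\le\Delta$. The point $w=y+(\delta/\Delta)(y-x^*)$ lies in the closure of the ascent ball, so $f_q(w)\ge f_q(x)$. Since $y=(\Delta w+\delta x^*)/(\Delta+\delta)$, concavity yields
$$f^*-f_q(y)\le\frac{\Delta}{\Delta+\delta}\big(f^*-f_q(x)\big)\le\Big(1-\frac\delta{2\Delta}\Big)\big(f^*-f_q(x)\big).$$
The neighbor chosen by greedy search is at least as good as $y$.

*Counting steps.* The search never revisits a vertex. So, given the path so far, the random edge at the current vertex has its original distribution. Let $x_k$ be the $k$-th vertex, let $T$ be the first time at which the score exceeds $a^*$, and put $\alpha=1/(5760\,\kappa d\Lambda)$. Since $\rho\ge\Delta/\kappa$, induction on $k$ gives
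$$(f^*-a^*)\,\mathbb P(T>k)\le\mathbb E\big[(f^*-f_q(x_k))\mathbf 1_{T>k}\big]\le e^{-\alpha k}\big(f^*-f_q(x_0)\big).$$
The stated bound follows. □

## C PROOF FOR THEOREM 4

Let $N(x)$ be the set of out-neighbors of $x$.

**Claim 1.** *In an $R$-correct graph on any finite subset of $E$, every vertex $x$ with $\|x\|\le H/2$ satisfies $\|z\|\le R$ for all $z\in V(N(x)-x)$.*

*Proof.* Suppose not. The cell is convex and contains $0$, so it contains a point $z$ with $R<\rho:=\|z\|\le2R$. The ball $B_0=B(x+z,\rho)$ contains no out-neighbor of $x$, and $\|x+z\|+\rho<H$. Hence $o=H(x+z)/(H-\rho)$ lies in the interior of $E$. Define the continuous concave function
$$f_q(y)=-\min\{\tau\ge0:\ y-o\in\tau(E-o)\}.$$
For $0<\tau\le1$, the set $\{f_q>-\tau\}$ is an open ball of radius $\tau H$ in $E$, whose boundary is the level set. For $\tau=\rho/H$ this ball is $B_0$.

Choose $\rho'\in(R,\rho)$ and put $a^*=-\rho'/H$. All nonempty level sets up to $a^*$ are spheres of radius larger than $R$, so (a$_R$) holds in its original form. But the search started at $x$ stops at once, with score $-\rho/H<a^*$. □

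The second claim is the classical slab estimate. We include its short proof.

**Claim 2.** *If $u_1,\dots,u_m\in\mathbb R^n$ have norm at most 1 and $m\ge n\ge1$, there is $h$ with $|\langle u_i,h\rangle|\le1$ for all $i$ and $\|h\|\ge c\sqrt{n/\ln(2m/n)}$.*

*Proof.* Let $g$ be a standard Gaussian vector and let $s^2=2\ln(2m/n)$. By Šidák (1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus
$$\mathbb P\big(|\langle u_i,g\rangle|\le s\text{ for all }i\big)\ge\big(1-n/(2m)\big)^m\ge e^{-n}.$$
On the other hand, the Chernoff bound gives $\mathbb P(\|g\|\le\sqrt n/5)\le(\sqrt e/5)^n<e^{-n}$. Some outcome lies in all the slabs and has norm larger than $\sqrt n/5$. Take $h=g/s$. □

*Proof of Part 1.* A cell defined by at most $d$ points contains a ray from the origin. So Claim 1 gives $D\ge d+1$.

Let $u_1,\dots,u_D$ be the unit directions of the out-neighbors of $0$, with repetitions if there are fewer than $D$. These neighbors have norm at least $r$. Hence $V(N(0))\supset(r/2)P$, where
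$$P=\{z:\sigma_i(z)\ge0\text{ for all }i\},\qquad\sigma_i(z)=1-\langle u_i,z\rangle.$$
By Claim 1, $P$ is bounded, and it suffices to find a point of $P$ with norm at least $c\lambda(d,D)$.

If $D>3d/2$, this follows from Claim 2 and the fact that $P$ contains the unit ball.

Otherwise put $j=D-d$ and $M=D/(3j)\ge1$. The polytope $\{z:0\le\sigma_i(z)\le M\text{ for all }i\}$ contains the origin. Let $z_0$ be a vertex that maximizes $\sum_i\sigma_i$, so that $\sum_i\sigma_i(z_0)\ge D=3jM$. At least $d$ of the values $\sigma_i(z_0)$ equal $0$ or $M$, so at most $j$ lie strictly between. It follows that $\sigma_i(z_0)=M$ on some set $F$ of $2j$ indices.

The vectors orthogonal to all $u_i$ with $i\notin F$ form a subspace of dimension at least $d-(D-2j)=j$. Apply Claim 2 in a $j$-dimensional subspace of it, to the projections of the $2j$ vectors $u_i$, $i\in F$. We obtain $h$ with $\|h\|\ge c\sqrt j$ and $z_0\pm Mh\in P$. One of these two points has norm at least $M\|h\|\ge cd/\sqrt j$. Since $\ln(D/d)\ge j/(2d)$, this is at least $c\lambda(d,D)$. □

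*Proof of Part 2.* Let $\|x\|\le H/2$, and suppose that $x$ has an out-edge of length at least $4R$. The constraint of this edge holds for all $\|z\|\le2R$. The other constraints, at most $d$ in number, admit a ray from the origin. This contradicts Claim 1, so all out-edges of $x$ are shorter than $4R$.

By maximality, $S$ has a point $x_0$ with $0.4H\le H/2-2r\le\|x_0\|\le H/2$. The search from $x_0$ decreases the norm, so every edge it uses is shorter than $4R$. To reach norm $2R\le0.1H$, it needs at least $0.3H/(4R)\ge H/(14R)$ steps. □
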